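# Which nonparametric bounds on vaccine efficacy survive a rare outcome?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccine efficacy (VE) is one minus a ratio of two small risks. When blinding is broken and belief about treatment is confounded with infection, the available assumption-free lower bounds on VE diverge as infection becomes rare. We determine which causal structures have this defect. We consider any directed acyclic graph with independent hidden causes, finite-valued measured variables and a binary outcome without children. Two nested sets of vertices classify the graphs. If the intervention avoids the larger set, the sharp upper bound on the counterfactual risk is at most proportional to the incidence, under positivity. If it meets the smaller set, the bound generically does not tend to zero with the incidence. In the remaining graphs both behaviors occur on open sets of distributions, once the variables have enough levels and are given randomized encouragements. We also prove a dichotomy for every such graph. For a generic distribution of the non-outcome variables, the worst-case bound at a given incidence is either at most proportional to that incidence or bounded away from zero. Finally, we study a broken-blinding trial with binary variables and two independent confounders, neither affecting both belief and infection directly. Under an explicit inequality, we obtain finite VE bounds that do not depend on the incidence and, under a regularity condition, are asymptotically sharp.

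## 1 Introduction

Participants in a vaccine trial may infer their treatment from adverse events (AEs) and change their behavior. Stensrud et al. (2024) defined effects that separate the immunological action of the vaccine from this response, and identified them when belief and infection are unconfounded. Axelrod et al. (2025) allowed such confounding and derived bounds. In their COVID-19 example, every lower bound obtained from the graph alone was below −1000%. They also examined several graphs to see whether AEs or covariates could help.

The difficulty is that these bounds leave a fixed share of the population free to be infected under the intervention, however few infections are observed. Width on the difference scale does not capture this problem. For a rare outcome, what matters is whether the bound on the counterfactual risk shrinks in proportion to the incidence. We ask which causal structures have this property.

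Sharp bounds go back to Manski (1990) and Balke and Pearl (1997). For discrete variables they solve polynomial programs (Zhang et al., 2022; Duarte et al., 2024), which reduce to linear programs (LPs) in special graphs (Sachs et al., 2023; Bellot, 2026). Jonzon et al. (2025) studied sharpness after adding covariates. These results compute or compare bounds at a given distribution, and do not classify their behavior at low incidence. Ratio-scale bounds are also available when the strength of confounding is limited by sensitivity parameters (Ding and VanderWeele, 2016). We use no such parameters.

The closest work concerns point identification. The larger of our two sets is the maximal C-tree of Shpitser and Pearl (2006), called the closure of the outcome by Evans (2021). Their parity constructions give special distributions at which an effect is not identified. We adapt those constructions, the factorization of Tian and Pearl (2002), and the finite reduction of Rosset et al. (2018). To our knowledge, the smaller set, the statements for open and generic sets of distributions, and the dichotomy are new.

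Section 2 sets out the framework and Section 3 formalizes the rare-outcome question. Section 4 contains the two main results, Propositions 2 and 3. Section 5 derives bounds for a trial with two confounders, and Section 6 evaluates them numerically. Proofs are in the Appendix.

## 2 Review of the existing framework

### 2.1 Notation

In the vaccine setting, $A$ is the randomized treatment, $S$ an AE, $B$ the belief of having been vaccinated, and $Y$ infection.

More generally, let $G$ be a directed acyclic graph (DAG) with measured vertices $W\cup\{Y\}$. The outcome $Y$ is binary and has no children. Each variable in $W$ has finitely many levels, and at least two. The hidden vertices $U_1,\dots,U_J$ are independent *sources* with arbitrary distributions. They include one private source for each measured variable. A *model* specifies the laws of the sources and equations
$$v=g_v\{\mathrm{pa}(v),U_v\},$$
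where $\mathrm{pa}(v)$ and $U_v$ are the measured and hidden parents of $v$. The functions $g_v$ are unrestricted unless stated otherwise.

We write $Q$ for the law of $(W,Y)$, $P$ for its margin on $W$, and $n$ for the number of joint values of $W$. The margin is *positive* if $P(w)>0$ for all $w$. Let $\mathcal Q$ and $\mathcal P$ be the sets of laws and margins generated by models. Both are compact and semialgebraic (Appendix A). *Open* means relatively open in these sets. A property is *generic* if it holds outside a closed, nowhere dense semialgebraic subset of smaller dimension.

### 2.2 Causal estimands

For $X\subseteq W$, let $Y^x$ be the outcome when $X$ is set to $x$, and let
$$VE(x,x')=1-\frac{E(Y^x)}{E(Y^{x'})}.$$
Under Assumptions 1 and 6 of Axelrod et al. (2025), a message about vaccination status acts by setting $B$. With $X=\{A,B\}$, their immunological effect $VE(b)$ compares $(1,b)$ with $(0,b)$, and their total effect $VE_T$ compares $(1,1)$ with $(0,0)$. Statements about VE use the following condition.

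**Assumption 1.** $A\in X$ is a parent of $Y$, $x$ sets $A=1$, $x'$ sets $A=0$, and $Q(Y=1,X=x')>0$.

### 2.3 Point identification and existing bounds

If $B$ and $Y$ share a source and $B$ affects $Y$, these effects are not identified in general. The LP-based lower bound of Axelrod et al. (2025) is
$$VE(0)\ge 1-\frac{\Pr(Y=1\text{ or }B=1\mid A=1)}{\Pr(Y=1,B=0\mid A=0)}.\tag{1}$$
As infection becomes rare, the denominator vanishes and the numerator does not.

## 3 Motivation for incidence-free bounds

For $Q\in\mathcal Q$ and $0<t\le1$, let $Q_t$ have the same margin as $Q$, with $Q_t(w,Y=1)=tQ(w,Y=1)$. Thus the incidence falls while the distribution of $W$ among cases is unchanged. Multiplying $Y$ by a private coin shows that $Q_t\in\mathcal Q$. The sharp upper bound on the counterfactual risk is
$$\bar\theta(Q)=\sup\{E(Y^x):\text{the model generates }Q\}.$$
We call $Q$ **stable** if $\bar\theta(Q_t)=O(t)$, and **vacuous** if $\liminf_{t\to0}\bar\theta(Q_t)>0$.

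A *silent mechanism* in a model is a binary variable $\tilde Y=\tilde g\{\mathrm{pa}(Y),U_Y\}$ such that
$$\Pr(\tilde Y=1)=0<\Pr(\tilde Y^x=1).$$
It describes people who would be infected under the intervention but never are in the trial. Let $\mathcal V$ be the set of laws generated by a model that admits a silent mechanism.

**Proposition 1.** *Every $Q\in\mathcal V$ is vacuous. Under Assumption 1, the sharp lower bound for $VE(x,x')$ at $Q_t$ is bounded below uniformly in $t$ if $Q$ is stable. It is at most $1-c/t$, for some $c>0$, if $Q\in\mathcal V$.*

In the latter case, at every sample size, a valid level-$(1-\alpha)$ lower confidence limit is at most $1-c/t$ with probability at least $1-\alpha$.

## 4 Bounds under a general DAG

### 4.1 A graphical classification

Call two measured variables *siblings* if they share a source.

- The **outer closure** $\langle Y\rangle$ is the largest set containing $Y$ in which every member is joined to $Y$ both by a directed path and by a chain of siblings, each lying within the set.
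- The **inner closure** $[Y]$ is obtained from $\{Y\}$ by repeatedly adding any variable that has both a child and a sibling in the current set.

We have $[Y]\subseteq\langle Y\rangle$, and both can be computed in polynomial time.

The *encouragement design* $G^+$ adds, for each $v\in W$, a measured variable $Z_v$ with the same levels as $v$. Its only parent is its private source, and its only child is $v$. The closures in $G^+$ are the same as in $G$.

**Proposition 2.** *For every $G$, $X$ and $x$ as in Section 2, the following hold.*

1. *If $X\cap\langle Y\rangle=\emptyset$, every $Q$ with a positive margin is stable. Specifically,*
$$\bar\theta(Q)\le N\max_w Q(Y=1\mid W=w),$$
*where $N$ is the number of joint values of the parents of $\langle Y\rangle$ that lie outside $\langle Y\rangle\cup X$.*
2. *If $X\cap[Y]\ne\emptyset$, a generic $Q$ belongs to $\mathcal V$ and is therefore vacuous.*
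3. *If $X\cap\langle Y\rangle\ne\emptyset$, some law with a positive margin belongs to $\mathcal V$. If, in addition, each variable in $\langle Y\rangle\setminus\{Y\}$ has more than $|\langle Y\rangle|$ levels, then $\mathcal V$ contains a nonempty open set.*
4. *If $X\cap[Y]=\emptyset$, the stable laws of $G^+$ contain a nonempty open set.*

Both criteria are therefore exact. The condition in part 1 is necessary and sufficient for all laws with positive margins to be stable. The condition in part 2 is necessary and sufficient for a generic law of $G^+$ to be vacuous. For every graph in between, with enough levels, $G^+$ has open sets of both kinds. This intermediate class is empty when the sibling component of $Y$ has a single shared source, since the closures then coincide.

In Figures 2 and 3 of Axelrod et al. (2025), after absorbing the unmeasured exposure into $Y$, belief is a parent and a sibling of $Y$. Hence $B\in[Y]$. As long as these two relations remain, **no additional covariates, instruments or proxies prevent the sharp lower bound on VE from generically diverging**. The same holds for their two-confounder graphs.

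Stability is weaker than identification. Suppose exposure is measured and carries the entire effect of belief, and the hidden trait affects belief and exposure but not infection directly. The effect is not identified in general, but $\langle Y\rangle=\{Y\}$ and part 1 applies.

### 4.2 A criterion based on the non-outcome variables

In the intermediate class the graph alone may not decide the question (Appendix E). However, a trial estimates $P$ accurately even when it has few cases. Define
$$\Psi_P(\varepsilon)=\sup\{E(Y^x):\text{the model has margin }P\text{ and }\Pr(Y=1)\le\varepsilon\}.$$
This is the worst sharp bound over all distributions of the cases. Let $\mathcal Z=\{P:\Psi_P(0)>0\}$. Let $d(P)$ be the total variation distance from $P$ to $\mathcal Z$, with $d(P)=1$ if $\mathcal Z$ is empty.

**Proposition 3.** *For every $G$, $X$ and $x$ as in Section 2, the following hold.*

1. *If $d(P)>0$, then for all $\varepsilon\ge0$,*
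$$\Psi_P(\varepsilon)\le\left\{\frac{J(n+3)^2}{d(P)}\right\}^{J}\varepsilon .$$
*In particular, every law with margin $P$ is stable.*
2. *If $P\in\mathcal Z$, every law with margin $P$ whose risk $Q(Y=1\mid W)$ depends only on $\mathrm{pa}(Y)$ belongs to $\mathcal V$.*
3. *A generic $P$ satisfies either $d(P)>0$ or $P\in\mathcal Z$.*

*The inequality in part 1 and the statement of part 3 also hold under any assumption that gives probability zero to specified response types, with $\mathcal P$, $\Psi_P$ and $\mathcal Z$ defined in the restricted class.*

This gives a **zero-case test**. One computes the sharp upper bound as though the trial had produced no cases. For generic $P$, a value of zero guarantees a bound proportional to the incidence. A positive value means that the bound fails to shrink even when the outcome is in truth unconfounded.

For LPs, such linear behavior follows from Hoffman (1952). For polynomial programs, general semialgebraic arguments give only an unspecified power of $\varepsilon$. Genericity cannot be dropped, because Proposition 4 exhibits a square-root rate.

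## 5 Bounds for vaccine effects with two confounders

Consider the following structure, with all measured variables binary:
$$A\to S\to B\to Y,\qquad A\to Y,\qquad S\leftarrow U_1\to B,\qquad S\leftarrow U_2\to Y.\tag{2}$$
For example, $U_1$ may be suggestibility and $U_2$ frailty. This is the second two-confounder graph of Axelrod et al. (2025) without the arrow $S\to Y$. Here $[Y]=\{Y\}$ and $\langle Y\rangle=\{S,B,Y\}$, so it belongs to the intermediate class.

Write $\bar b=1-b$ and
$$q_{sb.a}=\Pr(S=s,B=b\mid A=a),\qquad f_{sb.a}=\Pr(Y=1,S=s,B=b\mid A=a),$$
with $f_{b.a}=f_{0b.a}+f_{1b.a}$. Let $\pi_{ij}=\Pr(B^{s=0}=i,B^{s=1}=j)$ and $\beta_{sb}=\Pr(B^s=b)$. Treatment is an instrument for the effect of $S$ on $B$. The compatible values of $\pi$ therefore form the polytope $\Pi$ given by
$$\beta_{sb}\ge L_{sb}:=\max_a q_{sb.a},\qquad \pi_{ij}\le u_{ij}:=\min_a(q_{0i.a}+q_{1j.a})\tag{3}$$
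(Richardson and Robins, 2014). Define
$$\Delta_b=\max\{L_{0b}-u_{b\bar b},\ L_{1b}-u_{\bar bb},\ L_{0b}+L_{1b}-1,\ 1-u_{b\bar b}-u_{\bar bb}-u_{\bar b\bar b}\},$$
$$\ell_{ab}(\pi)=\max\left\{\frac{f_{0b.a}}{\beta_{0b}},\ \frac{f_{1b.a}}{\beta_{1b}},\ \frac{f_{b.a}}{1-\pi_{\bar b\bar b}}\right\}.$$

**Assumption 2.** Both arms have positive probability, all $f_{sb.a}$ are positive, and some $\pi$ satisfies every inequality in (3) strictly.

**Proposition 4.** *Under structure (2), let $x=(1,b)$ and $x'=(0,b')$.*

1. *Under Assumption 2, if $\Delta_b>0$, then*
$$VE(x,x')\ge1-\max_{\pi\in\Pi}\frac{f_{b.1}}{\pi_{bb}\,\ell_{0b'}(\pi)}.\tag{4}$$
*This bound is finite and is the same for every $Q_t$. It is the limit of the sharp lower bound as $t\to0$.*
2. *Under Assumption 2, if $\Delta_b<0$, then $Q$ is vacuous. The sharp lower bound at $Q_t$ is at most $1-c/t$ for some $c>0$ and all small $t$.*
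3. *For $b=1$, there is a positive margin with $\Delta_1=0$ and $\Psi_P(\varepsilon)\sim2\sqrt\varepsilon$.*

When $\Delta_b>0$, the data show that some participants would hold belief $b$ whatever their AEs. This trait is independent of frailty, so no frail subgroup can avoid that belief altogether. Upper bounds on VE follow by exchanging the arms. No assumption is made about the direction or strength of either confounder.

## 6 Numerical example

We use the AE rates that Axelrod et al. (2025) report for the ENSEMBLE2 trial: 57.3% under vaccine and 22.5% under placebo. We also use their synthetic belief probabilities for non-cases: 0.5 with an AE and 0.1 without. We set the risk to be constant within each arm, with blinded risk ratio $\rho$. This is an illustration and not a reanalysis of the trial.

Assumption 2 holds, with $\Delta_0=0.0965$ and $\Delta_1=-0.1125$, so both regimes occur in one population. The lower bounds on $VE(1)$ and $VE_T$ diverge. For $VE(0)$, the maximum in (4) is attained at
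$$(\pi_{00},\pi_{01},\pi_{10},\pi_{11})=(0.0965,\,0.6708,\,0.19,\,0.0427),$$
and the bound is approximately $1-7.65\rho$. For $\rho=0.05$, the lower bounds on $VE(0)$ are as follows.

| Placebo incidence | Bound (1) | Bound (4) |
|---|---|---|
| 10% | −311% | 61.8% |
| 1% | −3,968% | 61.8% |
| 0.1% | −40,546% | 61.8% |

A finite bound need not be positive. Here (4) establishes protection only when the blinded VE exceeds about 87%.

## 7 Discussion

Whether a graph can yield useful bounds for a rare outcome can often be settled before any cases accrue. If the intervention avoids the outer closure, positivity suffices for stability. If it meets the inner closure, further assumptions, such as the monotonicity conditions of Axelrod et al. (2025), are generically needed. In between, the zero-case test applies.

The results have limits. The constant in Proposition 3 is crude, and the test may require a difficult polynomial program. The dichotomy concerns the worst case over distributions of cases. We have not shown that a generic individual law in the intermediate class is either stable or vacuous. Continuous variables and confidence intervals for (4) are also not treated.

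## References

- Axelrod, R., Obolski, U. and Nevo, D. (2025). Nonparametric bounds for vaccine effects in randomized trials. arXiv:2510.25296.
- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92, 1171–1176.
- Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* 27, 368–377.
- Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA* 119, 1778–1793.
- Evans, R. J. (2021). Dependency in DAG models with hidden variables. arXiv:2106.07523.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.* 49, 263–265.
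- Jonzon, G., Gabriel, E. E., Sjölander, A. and Sachs, M. C. (2025). Adding covariates to bounds: What is the question? arXiv:2502.03156.
- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Am. Econ. Rev.* 80, 319–323.
- Richardson, T. S. and Robins, J. M. (2014). ACE bounds; SEMs with equilibrium conditions. *Statist. Sci.* 29, 363–366.
- Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. arXiv:1709.00707.
- Sachs, M. C., Jonzon, G., Sjölander, A. and Gabriel, E. E. (2023). A general method for deriving tight symbolic bounds on causal effects. *J. Comput. Graph. Statist.* 32, 567–576.
- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Stensrud, M. J., Nevo, D. and Obolski, U. (2024). Distinguishing immunologic and behavioral effects of vaccination. *Epidemiology* 35, 154–163.
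- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Zhang, J., Tian, J. and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## Description of contents in the appendix

Appendix A gives two lemmas and proves Proposition 1. Appendices B–D prove Propositions 2–4. Appendix E gives two examples from the intermediate class.

## A Lemmas and proof of Proposition 1

**Lemma 1** (Rosset et al., 2018). *Fix a model and $r$ events determined by its sources. Each source can be given a law supported on at most $r+1$ of its values, without changing the equations or the probabilities of these events.*

*Proof.* The vector of probabilities conditional on $U_1$ is bounded and takes values in $\mathbb R^r$. Its mean lies in the convex hull of its range. By Carathéodory's theorem, the mean is a mixture of at most $r+1$ such values. Use this mixture as the law of $U_1$, and repeat for the other sources. ∎

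With source sizes fixed, there are finitely many choices of equations, and all probabilities are polynomials in the source weights. Hence $\mathcal P$ and $\mathcal Q$ are compact and semialgebraic. Including the events $\{Y^x=1\}$, $\{\tilde Y=1\}$ and $\{\tilde Y^x=1\}$ shows, by the Tarski–Seidenberg theorem, that $\mathcal Z$ and $\mathcal V$ are semialgebraic.

**Lemma 2.** *Let $\mathcal S$ be a semialgebraic subset of a compact semialgebraic set $\mathcal K$. A generic point of $\mathcal K$ is interior to $\mathcal S$ or to its complement. If $\dim\mathcal S=\dim\mathcal K$, then $\mathcal S$ has nonempty interior in $\mathcal K$.*

*Proof.* There is a finite semialgebraic triangulation of $\mathcal K$ in which $\mathcal S$ is a union of open simplices (Bochnak et al., 1998, Theorem 9.2.1). Each maximal open simplex is open in $\mathcal K$ and lies inside or outside $\mathcal S$. The other simplices form a closed, nowhere dense set of smaller dimension. ∎

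*Proof of Proposition 1.* Let $Q\in\mathcal V$ and $c=\Pr(\tilde Y^x=1)$. With a private $\xi\sim\mathrm{Bernoulli}(t)$, replace $Y$ by $\max(\tilde Y,\xi Y)$. The observed law is $Q_t$, and the risk under $x$ is at least $c$. So $Q$ is vacuous.

Under Assumption 1, use $\tilde Y\,1\{A=1\}$ in place of $\tilde Y$. The risk under $x'$ then lies in $(0,t]$, so $VE\le1-c/t$.

Finally, consistency gives $E(Y^{x'})\ge tQ(Y=1,X=x')$ in every model generating $Q_t$. This proves the claim for stable laws. ∎

## B Proof of Proposition 2

### B.1 Part 1

Fix a model generating $Q$, and let $\bar r=\max_wQ(Y=1\mid W=w)$. For a set $D\ni Y$ of measured variables, define
$$\mathcal E_D(w)=\{g_v(w_{\mathrm{pa}(v)},U_v)=w_v\text{ for all }v\in D\setminus\{Y\}\},$$
$$\rho_D(w)=\Pr\{g_Y(w_{\mathrm{pa}(Y)},U_Y)=1\mid\mathcal E_D(w)\}.$$
Positivity gives $\Pr\{\mathcal E_D(w)\}\ge P(w)>0$. For $D=W\cup\{Y\}$, we have $\rho_D\le\bar r$. Two operations preserve this inequality.

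*Passing to the sibling component $D'$ of $Y$ within $D$.* The sets $D'$ and $D\setminus D'$ have disjoint sources, so $\rho_{D'}=\rho_D$.

*Passing to the ancestors $D'$ of $Y$ within $D$.* No member of $R=D\setminus D'$ is a parent of a member of $D'$. Given the sources and the coordinates outside $R$, the equations for $R$ have a unique solution. Thus $\mathcal E_{D'}(w)$ is the disjoint union of the events $\mathcal E_D(w')$, over $w'$ agreeing with $w$ outside $R$. It follows that $\rho_{D'}(w)$ is an average of values of $\rho_D$.

Alternating these operations ends at $F=\langle Y\rangle$, so $\rho_F\le\bar r$. Let $T=\mathrm{pa}(F)\setminus F$. Let $Y(\tau)$ be the outcome obtained by solving the equations of $F$ with $T=\tau$. Its mean is an average of values of $\rho_F$, and is therefore at most $\bar r$.

Since $X\cap F=\emptyset$, we have $Y^x=Y(T^x)$. As $T^x$ has at most $N$ values, $E(Y^x)\le N\bar r$. Under $Q_t$, $\bar r$ is multiplied by $t$, so $Q$ is stable. ∎

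### B.2 Part 2

List vertices $v_0=Y,v_1,\dots,v_k$ in an order in which they enter $[Y]$, stopping at the first $v_k\in X$. For each $i\ge1$, choose $c(i),s(i)<i$ such that $v_{c(i)}$ is a child and $v_{s(i)}$ is a sibling of $v_i$. Choose a level $o_i$ of each $v_i$, with $o_k$ equal to the level assigned by $x$.

Start from any model. For each $i\ge1$, append an independent $\xi_i\sim\mathrm{Bernoulli}(\delta)$ to a source shared by $v_i$ and $v_{s(i)}$. Say that $v_i$ *passes* if

- $v_j=o_j$ for every $j$ with $c(j)=i$, and
- $\xi_j=1$ for every $j$ with $s(j)=i$.

This event depends only on inputs of $v_i$.

For $i\ge1$, keep the equation of $v_i$ when $\xi_i=0$. When $\xi_i=1$ and $i<k$, let $v_i=o_i$ if it passes, and give it another level otherwise. When $\xi_k=1$, give $v_k$ a level other than $o_k$. Keep the equation of $Y$, and set $\tilde Y=1\{v_0\text{ passes}\}$.

Suppose that $\tilde Y=1$ without intervention. If $v_0,\dots,v_{i-1}$ pass, then $v_i=o_i$ and $\xi_i=1$. For $i<k$ this forces $v_i$ to pass. For $i=k$ it is a contradiction. By induction, $\tilde Y=0$ always.

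Now intervene, and suppose that all $\xi_i=1$. Then $v_k=o_k$, and none of $v_1,\dots,v_{k-1}$ is intervened on. By downward induction they all pass, as does $v_0$. Hence $\Pr(\tilde Y^x=1)\ge\delta^k$.

The new law belongs to $\mathcal V$ and is within $k\delta$ of the original in total variation. Thus $\mathcal V$ is dense in $\mathcal Q$, and Lemma 2 completes the proof. ∎

### B.3 Part 3

Let $F=\langle Y\rangle$. We work modulo an integer $k\ge2$, with a surjection $\chi$ from the levels of each $v\in F\setminus\{Y\}$ onto $\mathbb Z_k$. Choose one child in $F$ for each such $v$.

Also choose a spanning tree of the sibling relation on $F$, and orient its edges. For each edge, append an independent uniform element of $\mathbb Z_k$ to a source shared by its endpoints. Let $m_v$ be the incoming sum minus the outgoing sum at $v$. Then $\sum_{v\in F}m_v=0$. The variables $(m_v)_{v\ne Y}$ are independent and uniform, because removing leaves recovers the edge variables from them uniquely.

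For $v\in F$, put
$$n_v=m_v+\sum_{v':\,v\text{ is the chosen child of }v'}\chi(v').$$
This is a function of the inputs of $v$. Summing over $F$ gives, with or without intervention,
$$n_Y=\sum_{v\in F\setminus\{Y\}}\{\chi(v)-n_v\}.\tag{5}$$

Set $\tilde Y=1\{n_Y=-1\}$. In the models below, the equation of $v\in F\setminus\{Y\}$ uses the new source components only through $m_v$, and the other equations ignore them. If $v_0\in X\cap F$, the values of $W$ under the intervention do not depend on $m_{v_0}$. By (5), $n_Y$ is then uniform, so $\Pr(\tilde Y^x=1)=1/k$.

*A positive margin.* Take $k=2$. Let each $v\in F\setminus\{Y\}$ be uniform among its levels with $\chi(v)=n_v$. Let all other variables be independent and uniform. The margin is positive, and (5) gives $n_Y=0$. So $\tilde Y$ is silent.

*An open set.* Take $k=|F|+1$. We now allow $\chi(v)=n_v+e_v$ with $e_v\in\{0,1\}$. Without intervention, (5) gives $n_Y\in\{0,\dots,|F|-1\}$. Thus $\tilde Y$ is silent however the $e_v$ are chosen.

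By Lemma 1, $\mathcal Q=\Phi(\Theta)$ for a polynomial map $\Phi$ on a polytope $\Theta$. Its coordinates are the weights of finite shared sources and the conditional laws of each variable given its parents and shared sources. Let $\Theta^\circ$ consist of the parameters for which every resulting conditional law $\nu$ of $\chi(v)$, $v\in F\setminus\{Y\}$, satisfies $|1-k\nu_j|<1/(2k)$ for all $j$. This set is nonempty and open in $\Theta$.

Every parameter in $\Theta^\circ$ can be implemented in the required form. Given the parents and original shared sources of $v$, and given $n_v=j$, draw $e_v=1$ with probability
$$a_j=\frac12+\sum_{i=0}^j(1-k\nu_i)\in[0,1].$$
Note that $a_{k-1}=1/2$. Conditional on the original shared sources and the preceding variables, $n_v$ is uniform. Therefore $\chi(v)=j$ with probability $(1-a_j+a_{j-1})/k=\nu_j$, with indices modulo $k$. Given $\chi(v)$, draw $v$ from its prescribed conditional law. All other variables, including $Y$, follow their prescribed laws.

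Thus $\Phi(\Theta^\circ)\subseteq\mathcal V$. The Jacobian of a polynomial map has maximal rank on a dense open set, so $\dim\Phi(\Theta^\circ)=\dim\mathcal Q$. Lemma 2 completes the proof. ∎

### B.4 Part 4

Here $W$, $n$ and parent sets refer to $G$. Consider the laws of $G^+$ for which $Z$ has full support and
$$\eta=\max_z\Pr(W\ne z\mid Z=z)<1/n.$$
They form a nonempty open set.

Fix a model with such a law. Since $Z$ is randomized, a union bound shows that, with probability at least $1-n\eta$, setting $Z=z$ gives $W=z$ simultaneously for every $z$. On that event, each $v$ copies $Z_v$ whatever the values of its other parents.

Let $C=[Y]$ and $T=\mathrm{pa}(C)\setminus C$. No member of $T$ has a sibling in $C$, since it would otherwise belong to $C$. Let $\mathcal E$ be the event that each $v\in T$ copies $Z_v$ for all values of its inputs in $G^+$. It depends only on the sources of $T$, and $\Pr(\mathcal E)\ge1-n\eta$.

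Let $Y(\tau)$ be the outcome obtained by solving the equations of $C$ with $T=\tau$. It depends only on the sources of $C$ and the encouragements of members of $C$. Hence $Y(\tau)$, $\mathcal E$ and $Z_T$ are independent, and
$$\Pr(Y=1)\ge(1-n\eta)\sum_\tau\Pr(Z_T=\tau)E\{Y(\tau)\}.$$
Since $X\cap C=\emptyset$, we have $E(Y^x)\le\sum_\tau E\{Y(\tau)\}$. So $E(Y^x)/\Pr(Y=1)$ is bounded by a constant depending only on the margin. ∎

## C Proof of Proposition 3

*Part 1.* Fix a model with margin $P$ and $\theta=E(Y^x)>0$. Write $d=d(P)$ and $K=n+3$. Apply Lemma 1 to $n-1$ cells of $W$, the events $\{Y=1\}$ and $\{Y^x=1\}$, and the event of an excluded response type, if there is one. We may then assume that each source has at most $K$ values, with positive weights $\omega_j(\cdot)$.

Some source configuration $u^*$ has $Y^x(u^*)=1$ and
$$\prod_j\omega_j(u_j^*)\ge\theta/K^J.$$
Put $\eta=d/(JK)$ and
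$$S_j=\{u:\omega_j(u)\ge\eta\}\cup\{u_j^*\}.$$
Each source loses mass less than $d/J$ when restricted to $S_j$. Condition every $U_j$ on $S_j$, keeping the equations. The sources remain independent, and excluded response types still have probability zero. The new margin is at distance less than $d$ from $P$, so it is not in $\mathcal Z$.

The new model gives positive probability to $u^*$, and hence to $\{Y^x=1\}$. As its margin is outside $\mathcal Z$, it must also give positive probability to $\{Y=1\}$. So some $u\in\prod_jS_j$ has $Y(u)=1$.

For each $j$, either $\omega_j(u_j)\ge\eta$ or $u_j=u_j^*$. In both cases $\omega_j(u_j)\ge\eta\,\omega_j(u_j^*)$. In the model before conditioning, therefore,
$$\Pr(Y=1)\ge\prod_j\omega_j(u_j)\ge\eta^J\theta/K^J=\theta\left(\frac d{JK^2}\right)^J.$$

*Part 2.* Take a model with margin $P$ and $\Pr(Y=1)=0<E(Y^x)$. Retain its outcome equation as $\tilde Y$. Generate a new outcome from $\mathrm{pa}(Y)$ and private noise, with the prescribed risk.

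*Part 3.* Apply Lemma 2 to $\mathcal Z\subseteq\mathcal P$. A point interior to the complement of $\mathcal Z$ has $d(P)>0$. Under response-type restrictions, Lemma 1 shows as before that $\mathcal P$ is compact and both sets are semialgebraic. ∎

## D Proof of Proposition 4

### D.1 The polytope $\Pi$

Call $(B^0,B^1)$ the *type*. In each arm, the inequalities in (3) are Hall's conditions for allocating type $(i,j)$ to the cells $(S,B)=(0,i)$ and $(1,j)$. They are thus necessary and sufficient for some rule that draws $S$ given the type to reproduce $q$.

We claim that
$$\min_{\pi\in\Pi}\pi_{bb}=\max(0,\Delta_b).\tag{6}$$
Take $b=1$, the other case being symmetric, and put $p=\pi_{11}$. The constraints are $0\le p\le u_{11}$ and
$$\max(0,L_{01}-p)\le\pi_{10}\le\min(u_{10},1-L_{00}-p),$$
$$\max(0,L_{11}-p)\le\pi_{01}\le\min(u_{01},1-L_{10}-p),$$
$$1-p-u_{00}\le\pi_{10}+\pi_{01}\le1-p.$$
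They can be met exactly when the first two intervals are nonempty and their sum meets the third. The resulting lower bounds on $p$ are zero and the four terms of $\Delta_1$. This proves (6).

### D.2 Validity

Let $\lambda=E(Y^{a,b})$. The event $\{Y^{a,b}=1\}$ is independent of $A$ and of the type. Consistency gives
$$g_s:=f_{sb.a}/\lambda=\Pr(S=s,B^s=b\mid Y^{a,b}=1,A=a).$$
Consequently,
$$g_s\le\beta_{sb},\qquad\pi_{bb}\le g_0+g_1\le1-\pi_{\bar b\bar b}.\tag{7}$$
Equivalently, $\ell_{ab}(\pi)\le\lambda\le f_{b.a}/\pi_{bb}$. This proves (4), which is finite by (6). Multiplying $f$ by $t$ leaves (4) unchanged.

### D.3 Sharpness and divergence

Any nonnegative $(g_0,g_1)$ satisfying (7) can be produced by a rule for $S$ given the type. Indeed, (7) ensures that there is a number $y$ with
$$\max(0,\ g_0-\pi_{b\bar b},\ \pi_{bb}-g_1)\le y\le\min(\pi_{bb},\ g_0,\ \beta_{1b}-g_1).$$
Assign mass $y$ of type $(b,b)$ to $S=0$ and the rest to $S=1$. Types $(b,\bar b)$ and $(\bar b,b)$ supply the remainders of $g_0$ and $g_1$, respectively.

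Fix $\pi$ satisfying (3) strictly, and let $U_1$ be the type. For each $(a,b)$, choose a finite
$$\mu_{ab}\in[t\ell_{ab}(\pi),\ tf_{b.a}/\pi_{bb}].$$
Let $U_2=(a,b)$ with probability $\mu_{ab}$, and $U_2=0$ otherwise. Set $Y=1\{U_2=(A,B)\}$, so that $E(Y^{a,b})=\mu_{ab}$.

When $U_2=(a,b)$ and $A=a$, use the rule above with $g_s=tf_{sb.a}/\mu_{ab}$. In the other arm use any rule. This reproduces the cases of $Q_t$.

The law of $(S,B)$ required on $\{U_2=0\}$ differs from $q$ by $O(\sum\mu_{ab})$. By strictness, it is positive and compatible with $\pi$ whenever $\sum\mu_{ab}\le\mu^*$, for a constant $\mu^*>0$. The resulting model generates $Q_t$.

*Part 1.* Take $\mu_{1b}$ at its upper endpoint and the other three masses at their lower endpoints. For small $t$ this attains the ratio in (4) at $\pi$. Under Assumption 2, strict points are dense in $\Pi$, and the ratio is continuous. This proves asymptotic sharpness.

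*Part 2.* Let $q^*$ be uniform in both arms. Let $\pi^*$ put mass $1/3$ on each type other than $(b,b)$. It satisfies (3) strictly for $q^*$. For small $\eta>0$, write $q=(1-\eta)q'+\eta q^*$.

By continuity, the polytope of $q'$ is nonempty and $\Delta_b(q')<0$. By (6), it contains some $\pi'$ with $\pi'_{bb}=0$. Then $\pi=(1-\eta)\pi'+\eta\pi^*$ is strict for $q$ and has $\pi_{bb}=0$.

Take $\mu_{1b}=\mu^*/2$ and the other masses at their lower endpoints. For small $t$, the risk under $x$ is a positive constant and the risk under $x'$ is proportional to $t$.

### D.4 The square-root rate

Let $\Pr(A=1)=1/2$ and $q_{sb.0}=1/4$. Let $q_{11.1}=1/2$, with the other three cells of that arm equal to $1/6$. Then $\Delta_1=0$.

In any model with this margin and incidence at most $\varepsilon$, write $\lambda=E(Y^{1,1})$ and $f=f_{1.1}\le2\varepsilon$. Since $\pi_{01}\le u_{01}=1/2$,
$$\tfrac12=q_{11.1}\le f+(1-\lambda)(\pi_{11}+\pi_{01})\le f+\pi_{11}+\tfrac12(1-\lambda).$$
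Also $\lambda\pi_{11}\le f$. Hence $\lambda^2\le4\varepsilon(1+\lambda)$, which gives $\lambda\le\{2+o(1)\}\sqrt\varepsilon$.

Conversely, let $\delta=2\sqrt\varepsilon\le1/10$ and
$$(\pi_{00},\pi_{01},\pi_{10},\pi_{11})=\left(\tfrac15,\ \tfrac12,\ \tfrac3{10}-\tfrac\delta2,\ \tfrac\delta2\right).$$
This satisfies the placebo-arm inequalities. Let $U_2\sim\mathrm{Bernoulli}(\delta)$. In the vaccine arm, assign $S=0$ to

- type $(0,1)$ when $U_2=1$;
- mass $1/6$ of type $(1,0)$ with $U_2=0$;
- mass $1/6-\delta/2$ of type $(0,0)$.

Assign $S=1$ to everyone else. These masses are available and reproduce $q$. With $Y=1\{U_2=A=B=1\}$, we obtain $E(Y^{1,1})=\delta$ and $\Pr(Y=1)=\delta^2/4=\varepsilon$. ∎

## E Two examples from the intermediate class

**The number of levels matters.** In structure (2), give $S$ three levels and let $x=(1,b)$. Starting from any model, define a new $U_1$ with the law of $(S^{a=0},S^{a=1},B^{a=0},B^{a=1})$. Let $B$ respond to $S^a$ with $B^a$, and to any other level with $\bar b$.

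Let $U_2\sim\mathrm{Bernoulli}(\delta)$. Put $S=S^A$ if $U_2=0$, and choose a level outside $\{S^{a=0},S^{a=1}\}$ otherwise. Then $1\{U_2=1,B=b\}$ is silent, and the margin changes by at most $\delta$. Thus $\mathcal Z$ is dense, and by Lemma 2 it contains a generic margin. With binary $S$, in contrast, every margin with $\Delta_b>0$ lies outside $\mathcal Z$.

**The condition on levels in Proposition 2(3) cannot simply be removed.** Take binary variables with
$$V\to C\to R\to Y,\qquad Z\to C,\qquad D\to Y,$$
and separate sources shared by $\{V,Y\}$, $\{V,C\}$, $\{V,D\}$ and $\{D,R\}$. Let $x$ set $R=D=1$. Both variables lie in $\langle Y\rangle$. Suppose that $P$ is positive and
$$\gamma=|P(C=1\mid Z=1)-P(C=1\mid Z=0)|>0.$$
These conditions hold on a dense set of laws.

With probability at least $\gamma$, the response function $h(v,z)$ of $C$ depends on $z$ for some $v$. For such an $h$ there is a level $c$ that can be reached, from either value of $v$, by some $z$. For each $c$, the event $\{R^c=1,D=1\}$ has probability at least $\min_wP(w)$ and is independent of $(h,U_Y)$. Moreover, $Z$ is independent of all of these and of $V$. Therefore
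$$\Pr(Y=1)\ge E(Y^x)\,\gamma\,\min_wP(w)\,\min_zP(Z=z).$$
The stable laws are dense, so the vacuous laws contain no nonempty open set.
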